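# Optimal Composable Advantage and Third-Order Key Length for Key Agreement without Eavesdropper Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies two-party key agreement from a finite source $P_{XY}$, where the eavesdropper sees only the public discussion. Iwamoto, Ohta and Shikata stated that the composable distinguishing advantage for a key with $M$ values is at least $1-2^{H_0(X,Y)}/M$. We show that randomized protocols violate this bound for every source once $M$ is large, and we find the bound that replaces it. The optimal advantage is $1-\sqrt{\Lambda/M}+O(1/M)$, where $\log\Lambda$ is the doubly minimized max-information of the source. For every source and every $M$, we also determine one minus the optimal advantage within a factor of four.

The inequality behind these results also settles the third-order term of the key length. For $n$ i.i.d. pairs whose information density has variance $\sigma^2>0$, and a fixed advantage $\epsilon\in(0,1)$, the optimal length is
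$$nI(X;Y)+\sigma\sqrt n\,\Phi^{-1}(\epsilon)+\tfrac d2\log n+O(1).$$
Here $d\in\{0,1,2\}$ is the number of parties who cannot compute the information density from their own observation. For the doubly symmetric binary source the third term is $\log n$, and one-way protocols obtain at most half of it.

## I. Introduction

**Background and Related Works.** In the source model of Maurer [2] and Ahlswede and Csiszár [3], Alice and Bob observe correlated random variables $X$ and $Y$. They talk over an authenticated public channel and output keys. Stand-alone security treats agreement and secrecy as separate requirements. Composable security uses one number, the advantage of a distinguisher who compares the real execution with an ideal key and a simulated transcript.

Iwamoto, Ohta and Shikata [1] related these formalizations and used the relations to transfer lower bounds between them. For key agreement, their starting point is the statement [1, Lemma 13] that every protocol for a uniform key with $M$ values has composable advantage at least
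$$1-2^{H_0(X,Y)}/M. \tag{1}$$
All our comments on [1] concern its 2014 arXiv version.

The standard one-shot converse in this model is the conditional independence testing bound of Tyagi and Watanabe [4]. Hayashi, Tyagi and Watanabe [5] combined it with an interactive protocol and found the first two terms of the optimal key length for i.i.d. sources. Their analysis, which also allows degraded side information at the eavesdropper, places the third term between $-\frac{11}2\log n$ and $\frac32\log n$. Without side information, a reduction to channel coding [6] improves the lower estimate, for example to $\frac12\log n$ for the doubly symmetric binary source. To our knowledge, the correct coefficient was unknown even for that source.

**Our Contributions.** We ask what the best possible form of (1) is. We work throughout in the model of [1]: alphabets are finite, private randomness and interaction are allowed, and the eavesdropper has no side information.

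1. *A square-root law* (Theorem 1). The optimal advantage is $1-\sqrt{\Lambda/M}$, up to an additive error of at most $2^{H_0(X,Y)}/M$. Hence (1) is false for every source when $M$ is large. The stand-alone key agreement bounds of [1] remain true (Remark 2).
2. *A constant-factor characterization* (Theorem 2). For all sources and key sizes, we determine one minus the optimal advantage within a factor of four. The strong converse exponent for i.i.d. sources follows (Corollary 1).
3. *The third-order term* (Theorem 3, the main result). For i.i.d. sources with $\sigma^2>0$ and a fixed advantage in $(0,1)$, we determine the optimal key length up to $O(1)$ bits. The result holds both for the formalization of [1] and for that of [4].
4. *Necessity of interaction* (Theorem 4). For the doubly symmetric binary source, one-way protocols fall short of this length by at least $\frac12\log n-O(1)$ bits.

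We make no claim of efficiency. The protocol for Theorem 3 uses exponentially much communication.

**Other Works Related.** The proof of Lemma 1 uses the fact that independent parties cannot imitate a shared key, which is also the core of [4, Lemma 4]. We apply it directly through the Cauchy–Schwarz inequality, without passing through a hypothesis test.

Our protocols hide Alice's observation in a random codebook, a familiar way of turning a source into a channel. Slicing the information spectrum and letting Bob announce when to stop is taken from [5]. A gain of $\frac12\log n$ from anti-concentration, and its absence in singular cases, is known in channel coding [6]–[8]. What is new in our construction is a second, separate gain of $\frac12\log n$. Related expansions for randomness extraction are given in [11].

The doubly minimized Rényi mutual information is due to Lapidoth and Pfister [9] and Tomamichel and Hayashi [10]. Strong converse exponents were recently obtained for private communication over wiretap channels [12] and for randomness extraction [13]. Those tasks involve no interactive discussion.

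**Organization.** Section II fixes the model. Section III treats arbitrary sources, and Section IV treats the key length for i.i.d. sources. Section V concludes. Standard tools and one technical proposition are in the appendices.

**Notation.** Logarithms have base 2, $[M]=\{1,\dots,M\}$, and $a_+=\max(a,0)$. We write $\Delta$ for statistical distance and $\Phi$ for the standard normal distribution function. The source is $P=P_{XY}$, and $2^{H_0(X,Y)}=|\mathrm{Supp}(P)|$. A distribution $V$ on $\mathcal X\times\mathcal Y$ has marginals $V_X,V_Y$ and mutual information $I_V$. For a nonnegative function $f$, $|f|$ is the sum of its values. Inequalities between functions are pointwise.

## II. Key Agreement: Protocol Execution and Security Formalizations

### A. Protocol Execution

In a protocol $\pi$, Alice receives $X$ and Bob receives $Y$. Using independent private coins, they exchange a bounded number of messages, which form the transcript $T$. They then output $K_A,K_B\in[M]$.

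The parties may remember their coins. This gives nothing beyond the probabilistic functions allowed in [1], because a party can resample its coins conditionally on its input and the transcript so far.

For all $(x,y)\in\mathcal X\times\mathcal Y$ we have the usual factorization
$$\Pr\{K_A=k,K_B=k',T=t\mid x,y\}=a_{k,t}(x)\,b_{k',t}(y). \tag{2}$$
Here $a_{k,t}(x)$ is the probability that Alice, given $x$ and Bob's messages in $t$, sends her messages in $t$ and outputs $k$. The function $b_{k',t}$ is defined likewise.

### B. Definition of Security

Let $P_{KK}$ be the distribution of two identical copies of a uniform key. For a distribution $Q$ on transcripts, define the *overlap*
$$\omega(\pi,Q):=1-\Delta(P_{K_AK_BT},P_{KK}Q)=\sum_{k,t}\min\Big\{\Pr\{K_A=K_B=k,T=t\},\frac{Q(t)}M\Big\}. \tag{3}$$

**Definition 1.** We set
$$\epsilon^{\rm sim}_\pi:=1-\max_Q\omega(\pi,Q),\qquad \epsilon^{\rm real}_\pi:=1-\omega(\pi,P_T),\qquad \omega^*(P,M):=\sup_{\pi,Q}\omega(\pi,Q).$$

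The quantity $\epsilon^{\rm sim}_\pi$ is the composable advantage of [1], with $Q$ the output distribution of the simulator. The availability condition of [1] follows from it by discarding $T$. Thus $1-\omega^*(P,M)$ is the optimal advantage. The quantity $\epsilon^{\rm real}_\pi$ is the criterion of [4, Eq. (3)]. Clearly $\epsilon^{\rm sim}_\pi\le\epsilon^{\rm real}_\pi$.

## III. Optimal Advantage for Arbitrary Sources

### A. Upper and Lower Bounds

With $Q_X,Q_Y$ ranging over distributions on $\mathcal X$ and $\mathcal Y$, define
$$\Lambda:=\min\{\lambda:\ P\le\lambda Q_XQ_Y\text{ for some }Q_X,Q_Y\},$$
$$\Gamma:=\inf\big\{\eta>0:\ \Pr\{P(X,Y)>\eta^2M\,Q_X(X)Q_Y(Y)\}\le\eta\text{ for some }Q_X,Q_Y\big\}.$$
Note that $\Lambda\ge1$ and $\Gamma\le1$.

**Theorem 1.** For every source $P$ and every $M$,
$$\sqrt{\frac\Lambda M}-\frac{2^{H_0(X,Y)}}M\ \le\ \omega^*(P,M)\ \le\ \sqrt{\frac\Lambda M}.$$
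The lower bound needs no communication.

**Theorem 2.** For every source $P$ and every $M$,
$$\Gamma/2\le\omega^*(P,M)\le2\Gamma.$$
The lower bound needs only one message.

Both upper bounds follow from Lemma 1. The lower bounds use Lemmas 2 and 3.

**Lemma 1.** For every $\pi$ and $Q$ there is a function $\theta:\mathcal X\times\mathcal Y\to[0,1]$ with $\mathbb E\,\theta(X,Y)=\omega(\pi,Q)$ and the following property. If $f,g\ge0$ and $P(x,y)\le f(x)g(y)$ on a set $S$, then
$$\mathbb E[\theta\,\mathbf 1_S]\le\sqrt{|f|\,|g|/M}.$$

*Proof.* Put $p_{k,t}=\Pr\{K_A=K_B=k,T=t\}$. Choose $c_{k,t}\in[0,1]$ with $c_{k,t}p_{k,t}=\min\{p_{k,t},Q(t)/M\}$, and let
$$\theta(x,y)=\sum_{k,t}c_{k,t}\,a_{k,t}(x)b_{k,t}(y).$$
By (2) and (3), $0\le\theta\le1$ and $\mathbb E\theta=\omega(\pi,Q)$.

Let $\alpha_{k,t}=\sum_xf(x)a_{k,t}(x)$ and $\beta_{k,t}=\sum_yg(y)b_{k,t}(y)$. On $S$ we have $P\le\sqrt{Pfg}$, so the Cauchy–Schwarz inequality gives
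$$\sum_{(x,y)\in S}P(x,y)a_{k,t}(x)b_{k,t}(y)\le\sqrt{p_{k,t}\,\alpha_{k,t}\beta_{k,t}}.$$
Moreover, $c_{k,t}\sqrt{p_{k,t}}\le\sqrt{c_{k,t}p_{k,t}}\le\sqrt{Q(t)/M}$. Applying Cauchy–Schwarz over $k$ and then over $t$, we get
$$\mathbb E[\theta\mathbf 1_S]\le\sum_t\sqrt{\frac{Q(t)}M}\sum_k\sqrt{\alpha_{k,t}\beta_{k,t}}\le\frac1{\sqrt M}\Big(\sum_{t,k,k'}\alpha_{k,t}\beta_{k',t}\Big)^{1/2}.$$
The last sum equals $|f||g|$, because the probabilities in (2) sum to one for each $(x,y)$. ∎

**Lemma 2.** For every $\eta\in(0,1]$ there are a distribution $V$ with $\eta V\le P$ and a number $\tau>0$ such that

- (a) $P\ge\tau V_XV_Y$ on $\mathrm{Supp}(V)$;
- (b) $\eta V=P$ at every point where $P>\tau V_XV_Y$.

*Proof.* The distributions $V$ with $\eta V\le P$ form a nonempty polytope $\mathcal V$. For $V\in\mathcal V$, define the cost $c_V=V_XV_Y/P$ on $\mathrm{Supp}(P)$. Assign to $V$ the set of minimizers of $\sum V'c_V$ over $V'\in\mathcal V$. These sets are nonempty and convex. The correspondence has a closed graph, since $c_V$ is continuous in $V$. By Kakutani's theorem, some $V$ is a minimizer for its own cost.

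Let $1/\tau>0$ be the largest value of $c_V$ on $\mathrm{Supp}(V)$. This gives (a). If (b) failed, some point with $c_V<1/\tau$ would have $\eta V<P$. Moving a little mass to it from a support point of cost $1/\tau$ would contradict minimality. ∎

**Lemma 3.** Let $\eta\in(0,1]$ and let $V$ be a distribution with $\eta V\le P$. Suppose that $P\ge\eta^2MV_XV_Y$ on $\mathrm{Supp}(V)$. Then some one-message protocol $\pi$ and some $Q$ satisfy $\omega(\pi,Q)\ge\eta/2$.

*Proof.* Let $L=\lceil\eta M\rceil\le M$. Let $\varphi=\eta V/P$ on $\mathrm{Supp}(P)$, and $\varphi=0$ elsewhere.

Alice draws $J$ uniformly from $[L]$ and sets $Z_J=X$. She draws the other $Z_j$ independently from $V_X$, sends $T=(Z_1,\dots,Z_L)$, and outputs $J$. Bob marks each position $j$ independently with probability $\varphi(Z_j,Y)$. He outputs a uniformly chosen marked position, or $1$ if there is none.

Let $E$ be the event that $J$ is marked and chosen. Position $J$ is marked with probability $\mathbb E\varphi=\eta$, and in that case $V_Y(Y)>0$. Given such a value $Y=y$, each other position is marked with probability
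$$\sum_xV_X(x)\varphi(x,y)\le\sum_x\frac{V(x,y)}{\eta MV_Y(y)}=\frac1{\eta M}.$$
The number $N$ of other marks therefore has conditional mean at most $1$. Jensen's inequality for $1/(1+N)$ gives $\Pr\{E\}\ge\eta/2$.

Take $Q=V_X^L$. For $k\in[L]$ and every list $z$,
$$\Pr\{E,J=k,T=z\}\le\frac1L\prod_{j\ne k}V_X(z_j)\sum_yP(z_k,y)\varphi(z_k,y)=\frac\eta LQ(z)\le\frac{Q(z)}M.$$
The left side is thus at most both arguments of the minimum in (3). Summing over $k$ and $z$ gives $\omega(\pi,Q)\ge\Pr\{E\}$. ∎

*Proof of Theorem 1.* For the upper bound, take $Q_X,Q_Y$ attaining $\Lambda$, and apply Lemma 1 with $f=\Lambda Q_X$, $g=Q_Y$ and $S=\mathcal X\times\mathcal Y$.

For the lower bound, apply Lemma 2 with $\eta$ smaller than every positive value of $P$. By (b), $P\le\tau V_XV_Y$ everywhere, so $\tau\ge\Lambda$. By (a), equality holds on $\mathrm{Supp}(V)$. Put
$$r(x,y)=\big\lfloor V(x,y)\sqrt{\tau M}\big\rfloor.$$
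Alice draws $y'$ from $V(\cdot\mid X)$ and $u$ uniformly from $[r(X,y')]$, and outputs $(X,y',u)$. Bob draws $x'$ from $V(\cdot\mid Y)$ and $u'$ uniformly from $[r(x',Y)]$, and outputs $(x',Y,u')$. A party for whom a draw is undefined outputs $\bot$.

Each triple $(x,y,u)$ with $u\in[r(x,y)]$ is output by both parties with probability
$$\frac{P(x,y)V(x,y)^2}{V_X(x)V_Y(y)\,r(x,y)^2}=\frac{\tau V(x,y)^2}{r(x,y)^2}\ge\frac1M.$$
In particular there are at most $M$ such triples. Identify them with distinct keys, and replace $\bot$ by any key. Each triple contributes $1/M$ to (3), and there are at least $\sqrt{\tau M}-|\mathrm{Supp}(P)|$ triples. ∎

*Proof of Theorem 2.* Let $\eta,Q_X,Q_Y$ be admissible in the definition of $\Gamma$, and put $S=\{P\le\eta^2MQ_XQ_Y\}$. Lemma 1 gives $\mathbb E[\theta\mathbf 1_S]\le\eta$, and the complement of $S$ has probability at most $\eta$. Hence $\omega^*\le2\Gamma$.

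Now let $0<\eta<\Gamma$, and take $V,\tau$ from Lemma 2. By (b), $\Pr\{P>\tau V_XV_Y\}\le\eta$. Since $\eta$ is not admissible, we must have $\tau>\eta^2M$. By (a), Lemma 3 applies and gives $\omega^*\ge\eta/2$. Let $\eta$ tend to $\Gamma$. ∎

### B. Consequences

**Remark 1.** Theorem 1 contradicts (1) whenever $M>4\cdot2^{2H_0(X,Y)}$. For a small example, let the source be constant and $M=4$. Alice and Bob output independent uniform elements of $\{1,2\}$. The pairs $(1,1)$ and $(2,2)$ then each have their ideal probability $1/4$. The advantage is $1/2$, whereas (1) asserts at least $3/4$.

The proof in [1, Appendix C] treats deterministic output functions and then fixes the coins of randomized ones. That last step fails, because a mixture can be closer to the ideal system than each of its components. Proposition 7 of [1], and the first assertions of its Corollaries 3 and 4, fail for the same reason.

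**Remark 2.** The stand-alone bounds [1, Theorem 8 and Corollary 2] have a direct proof. By (2), $K_A$ and $K_B$ are independent given $(Y,T)$. So $\Pr\{K_A=K_B\}\le\Pr\{K_A=\hat k(Y,T)\}$ for some function $\hat k$. The set $\{(\hat k(y,t),t):P_Y(y)>0\}$ has measure at most $2^{H_0(Y)}/M$ under $P_KQ$, where $P_K$ is uniform. Therefore, for every $Q$,
$$\Pr\{K_A\ne K_B\}+\Delta(P_{K_AT},P_KQ)\ge1-2^{H_0(Y)}/M. \tag{4}$$
By the triangle inequality, (4) implies $2\delta_{\pi,2}+\epsilon_{\pi,3}\ge1-2^{H_0(X,Y)}/M$ in the notation of [1], and those bounds are derived from this inequality. Thus the sum of the stand-alone errors is at least $1-O(1/M)$, while the optimal composable advantage is $1-\Theta(1/\sqrt M)$.

For $\alpha>1$, let $J_\alpha=\min_{Q_X,Q_Y}D_\alpha(P\|Q_XQ_Y)$, where $D_\alpha$ is the Rényi divergence.

**Corollary 1.** For every source $P$ and every $R>0$,
$$\lim_{n\to\infty}-\frac1n\log\omega^*(P^n,\lceil2^{nR}\rceil)=\sup_{\alpha>1}\frac{\alpha-1}{2\alpha-1}\,(R-J_\alpha).$$

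*Proof.* Let $M=\lceil2^{nR}\rceil$. Let $V$ be a joint type supported in $\mathrm{Supp}(P)$, with type class $\mathcal T$ and marginal type classes $\mathcal T_X,\mathcal T_Y$. Put
$$p=P^n(\mathcal T),\qquad\kappa=|\mathcal T_X||\mathcal T_Y|/|\mathcal T|,\qquad\eta_V=\min\{p,\sqrt{p\kappa/M}\}.$$
Lemma 1 with $f=(p/|\mathcal T|)\mathbf 1_{\mathcal T_X}$ and $g=\mathbf 1_{\mathcal T_Y}$ gives $\mathbb E[\theta\mathbf 1_{\mathcal T}]\le\eta_V$. Lemma 3 applies to the uniform distribution on $\mathcal T$ with $\eta=\eta_V$. Hence $\frac12\max_V\eta_V\le\omega^*\le\sum_V\eta_V$.

Write $D=D(V\|P)$. By the method of types, the limit exists and equals
$$\min_V\max\Big\{D,\frac{D+R-I_V}2\Big\}=\min_V\sup_{0<s<1/2}\big[(1-s)D+s(R-I_V)\big],$$
where $V$ now ranges over all distributions on $\mathrm{Supp}(P)$. Both $D$ and $D-I_V=-H(V_X)-H(V_Y)-\sum V\log P$ are convex in $V$. The bracket is therefore convex in $V$ and affine in $s$, so the minimum and the supremum can be exchanged. Substituting $s=(\alpha-1)/(2\alpha-1)$ and using (A4) of Appendix A completes the proof. ∎

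## IV. Optimal Key Length for Memoryless Sources

Define the information density
$$\imath(x,y)=\log\frac{P(x,y)}{P_X(x)P_Y(y)}$$
on $\mathrm{Supp}(P)$, and set $\imath=-\infty$ elsewhere. Let $I=I(X;Y)$ and $\sigma^2$ be its mean and variance, and write $\imath_n$ for its sum over $n$ coordinates.

Set $d_A=0$ if $\imath(X,Y)$ is almost surely a function of $X$, and $d_A=1$ otherwise. Define $d_B$ in the same way from $Y$, and put $d=d_A+d_B$. For example:

- $d=0$ when $X=Y$;
- $d=1$ when $Y$ is a uniform bit $X$ erased with a probability in $(0,1)$;
- $d=2$ for the *doubly symmetric binary source*, where $Y$ is a uniform bit $X$ flipped with a probability in $(0,\frac12)$.

Let $M^{\rm sim}(n,\epsilon)$ and $M^{\rm real}(n,\epsilon)$ be the largest key sizes obtainable from $P^n$ with $\epsilon_\pi^{\rm sim}\le\epsilon$ and $\epsilon_\pi^{\rm real}\le\epsilon$, respectively. Put
$$\gamma_n=nI+\sigma\sqrt n\,\Phi^{-1}(\epsilon).$$

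**Theorem 3.** Let $\sigma^2>0$ and fix $\epsilon\in(0,1)$. As $n\to\infty$, both $\log M^{\rm sim}(n,\epsilon)$ and $\log M^{\rm real}(n,\epsilon)$ equal
$$nI+\sigma\sqrt n\,\Phi^{-1}(\epsilon)+\frac d2\log n+O(1).$$
This length is achieved with $O(\log n)$ rounds.

The upper bound is given by Lemma 4 and the construction by Lemma 5. In the rest of this section $\sigma^2>0$, and $C$ denotes constants that depend only on $P$ and $\epsilon$ and may change from line to line.

We use the following estimates, proved in Appendix B. If $S$ is the event that $\imath_n$ lies in a given interval of length at most $3$, then
$$\Pr\{S\}\le Cn^{-1/2},\qquad\mathbb E\big[\Pr\{S|X^n\}^2\big]\le Cn^{-(1+d_A)/2},\qquad\mathbb E\big[\Pr\{S|Y^n\}^2\big]\le Cn^{-(1+d_B)/2}. \tag{5}$$

### A. Upper Bound

**Lemma 4.** Let $\gamma=\log M-\frac d2\log n$. Then $\omega^*(P^n,M)\le\Pr\{\imath_n\ge\gamma\}+Cn^{-1/2}$.

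*Proof.* Take $\theta$ from Lemma 1. For $j\ge0$, let $U_j=\{\gamma-j-1\le\imath_n<\gamma-j\}$, and let $A_j\subseteq\mathcal X^n$ and $A_j'\subseteq\mathcal Y^n$ be its projections.

If $d_A=0$, then $P_X^n(A_j)=P^n(U_j)\le Cn^{-1/2}$ by (5). If $d_A=1$, we use $P_X^n(A_j)\le1$. The same holds for $A'_j$, so
$$P_X^n(A_j)\,P_Y^n(A_j')\le Cn^{d/2-1}.$$
Apply Lemma 1 to $U_j$ with $f=2^{\gamma-j}P_X^n\mathbf 1_{A_j}$ and $g=P_Y^n\mathbf 1_{A'_j}$. This gives
$$\mathbb E[\theta\mathbf 1_{U_j}]\le\big(C\,2^{\gamma-j}n^{d/2-1}/M\big)^{1/2}\le C\,2^{-j/2}n^{-1/2}.$$
Sum over $j$, and use $\theta\le1$ on $\{\imath_n\ge\gamma\}$. ∎

### B. Construction

Given a threshold $\gamma$, set
$$M=\lfloor2^\gamma n^{d/2}\rfloor,\qquad m=\lceil2\log n\rceil,\qquad L_r=4^r\lceil2^\gamma n^{d_B/2}\rceil\quad(0\le r\le m).$$
Partition $\{\imath_n\ge\gamma\}$ into the slices
$$S_r=\{\gamma+3r\le\imath_n<\gamma+3r+3\}\quad(0\le r<m),\qquad S_m=\{\imath_n\ge\gamma+3m\}.$$

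> **Key Agreement Protocol $\pi_\gamma$**
>
> 1. Alice draws $J$ uniformly from $[L_m]$ and sets $Z_J=X^n$. She draws the other $Z_j$ independently from $P_X^n$, and draws independent uniform labels $H_j\in[M]$ for all $j$. She sends the list $(Z_j,H_j)_{j\in[L_m]}$. Her key is $K_A=H_J$.
> 2. For $r=m,m-1,\dots,0$, until Bob stops:
>    - 2-1. Split $[L_m]$ into consecutive blocks of size $L_r$. Alice announces the block $B_r$ that contains $J$.
>    - 2-2. If $(Z_j,Y^n)\in S_r$ for some $j\in B_r$, Bob says "stop" and outputs $H_j$ for the least such $j$.
>    - 2-3. Otherwise, with probability $2^{-r}$ he says "stop" and outputs $1$. With the remaining probability he says "continue".

The two gains arise as follows. If $d_B=1$, a wrong entry passes Bob's test in stage $0$ with probability of order $2^{-\gamma}/\sqrt n$. The block may then hold $2^\gamma\sqrt n$ entries.

If $d_A=1$, a given entry of the block is the true one and lies in $S_0$ with probability of order $1/(L_0\sqrt n)$. It then fits under an ideal key with $L_0\sqrt n$ values, provided that stopping at this stage has constant probability. Step 2-3 supplies that probability. As in Remark 1, such transcripts use only a small part of the key set.

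**Lemma 5.** If $2^\gamma\ge n^3$ and $\Pr\{\imath_n<\gamma\}\ge\epsilon/2$, then
$$\omega(\pi_\gamma,P_T)\ge\Pr\{\imath_n\ge\gamma\}-Cn^{-1/2}.$$

*Proof.* We also write $S_r$ for the event $(X^n,Y^n)\in S_r$. Put
$$\mu_r=\Pr\{S_r\},\qquad p_r(x)=\Pr\{S_r|X^n=x\},\qquad q_r(y)=\Pr\{S_r|Y^n=y\},$$
$$\xi_r=2^{-r}n^{-1/2}+n^{-3/2}.$$
Since $\sum_{r=0}^m\xi_r\le Cn^{-1/2}$, it suffices to show that the transcripts ending at stage $r$ contribute at least $\mu_r-C\xi_r$ to (3).

Draw Bob's coins for step 2-3 in advance. The blocks $B_r$ are functions of $J$, so they are defined even for stages that are not reached. Let $F_r$ be the event that the stage-$r$ coin says "stop", or that $(Z_j,Y^n)\in S_r$ for some $j\in B_r\setminus\{J\}$. Put $G_r=\bigcup_{s\ge r}F_s$, with $G_{m+1}=\emptyset$.

**Claim 1.** For $0\le r\le m$, we have $\mu_r\Pr\{G_r\}\le C\xi_r$ and $\Pr\{S_r\cap G_r\}\le C\xi_r$.

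*Proof.* On $S_s$ we have $P_X^n(x)\le2^{-\gamma-3s}P^n(x|y)$. Given $(X^n,Y^n)$, a wrong entry therefore passes the stage-$s$ test with probability at most $2^{-\gamma-3s}q_s(Y^n)$. Since $L_s\le2\cdot4^s2^\gamma n^{d_B/2}$, the union bound gives
$$\Pr\{F_s\mid X^n,Y^n\}\le2^{-s}\big(1+2n^{d_B/2}q_s(Y^n)\big). \tag{6}$$
Hence $\Pr\{F_m\}\le3n^{-3/2}$, which proves both assertions for $r=m$.

Let $r\le s<m$. By (5) and (6), $\mu_r\le Cn^{-1/2}$ and $\Pr\{F_s\}\le C2^{-s}$. By Cauchy–Schwarz and (5), $\mathbb E[q_r(Y^n)q_s(Y^n)]\le Cn^{-(1+d_B)/2}$. So (6) also gives
$$\Pr\{S_r\cap F_s\}\le2^{-s}\big(\mu_r+2n^{d_B/2}\,\mathbb E[q_rq_s]\big)\le C2^{-s}n^{-1/2}.$$
Summing over $s$ and adding the term for $F_m$ proves both assertions. ∎

Fix $r$. Let $\Omega$ consist of the labelled list and the block $B_r$. The blocks are nested, so transcripts ending at stage $r$ correspond one-to-one to values of $\Omega$.

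The entries $Z_j$ are i.i.d. with law $P_X^n$ and are independent of $J$. Given $\Omega$, the index $J$ is uniform on $B_r$, and $Y^n$ is drawn from $P^n(\cdot|Z_J)$. For any event $S$ determined by $(X^n,Y^n)$, it follows that $\Pr\{S|\Omega\}$ is an average of $L_r$ i.i.d. variables in $[0,1]$ with mean $\Pr\{S\}$. Thus
$$\mathbb E\big|\Pr\{S|\Omega\}-\Pr\{S\}\big|\le L_r^{-1/2}\le n^{-3/2}. \tag{7}$$

Put $E=S_r\setminus G_r$. Since the slices are disjoint, on $E$ Bob stops exactly at stage $r$ and $K_B=K_A$. Define the following functions of $\Omega$:
$$u=\Pr\{\text{Bob stops at stage }r\mid\Omega\},\qquad e_k=M\Pr\{E,K_A=k\mid\Omega\}.$$
With $Q=P_T$, stage $r$ contributes to (3) at least
$$\mathbb E\Big[\frac1M\sum_k\min\{e_k,u\}\Big]=\Pr\{E\}-\mathbb E\,W,\qquad\text{where }W:=\frac1M\sum_k(e_k-u)_+.$$
Claim 1 gives $\Pr\{E\}\ge\mu_r-C\xi_r$. It remains to prove the following.

**Claim 2.** $\mathbb E\,W\le C\xi_r$.

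*Proof.* First we bound $e_k$ from above:
$$e_k\le z_k:=\frac M{L_r}\sum_{j\in B_r}p_r(Z_j)\mathbf 1\{H_j=k\}.$$
The summands are i.i.d., so $\mathbb Ez_k=\mu_r$ and
$$\mathrm{Var}(z_k)\le\frac M{L_r}\,\mathbb E[p_r(X^n)^2]\le4^{-r}n^{d_A/2}\,\mathbb E[p_r(X^n)^2]\le C2^{-r}\xi_r. \tag{8}$$
The last step uses (5) when $r<m$. When $r=m$, it uses $p_m\le1$ and $2^{-m}\le n^{-2}$. Also put $\bar z=\frac1M\sum_kz_k=\Pr\{S_r|\Omega\}$.

Next we bound $u$ from below. Let
$$U=\{\imath_n<\gamma\},\qquad w=\Pr\{E|\Omega\},\qquad v=\Pr\{U\setminus G_r|\Omega\}.$$
The event $U\setminus G_{r+1}$ contains $U\setminus G_r$ and is disjoint from $E$. On this event Bob reaches stage $r$, and his stage-$r$ coin is independent of the event and of $\Omega$. Hence
$$u\ge w+2^{-r}v. \tag{9}$$
We have $v\ge\Pr\{U|\Omega\}-\Pr\{G_r|\Omega\}$ and $\Pr\{U\}\ge\epsilon/2$. By Markov's inequality and (7),
$$\Pr\{v<\epsilon/4\}\le\frac4\epsilon\,\mathbb E\big(\Pr\{U\}-v\big)_+\le\frac4\epsilon\big(n^{-3/2}+\Pr\{G_r\}\big). \tag{10}$$

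On $\{v<\epsilon/4\}$ we use $W\le\bar z\le\mu_r+|\bar z-\mu_r|$. By (7), (10) and Claim 1, this event contributes at most $C\xi_r$ to $\mathbb EW$.

On $\{v\ge\epsilon/4\}$, put $a=2^{-r}\epsilon/4$. By (9),
$$(e_k-u)_+\le(z_k-\mu_r-a)_++(\mu_r-w)_+.$$
For every real $t$ we have $(t-a)_+\le t^2/(4a)$. By (8), the first term therefore has expectation at most $\mathrm{Var}(z_k)/(4a)\le C\xi_r$. For the second term, $w\le\bar z$, so (7) and Claim 1 give
$$\mathbb E(\mu_r-w)_+\le\mathbb E|\mu_r-\bar z|+\mathbb E(\bar z-w)\le n^{-3/2}+\Pr\{S_r\cap G_r\}\le C\xi_r.$$
Averaging over $k$ proves Claim 2, and with it Lemma 5. ∎

*Proof of Theorem 3.* Let $\rho=\Phi'(\Phi^{-1}(\epsilon))/\sigma>0$. By the Berry–Esseen theorem, for each fixed real $c$ and all sufficiently large $n$,
$$\Big|\Pr\{\imath_n<\gamma_n+c\}-\epsilon-\frac{\rho c}{\sqrt n}\Big|\le\frac C{\sqrt n}, \tag{11}$$
where $C$ does not depend on $c$.

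Take $c>0$ large enough, and then $n$ large. If $\log M\ge\gamma_n+c+\frac d2\log n$, then Lemma 4 and (11) give $\omega^*(P^n,M)<1-\epsilon$. Hence $\log M^{\rm sim}(n,\epsilon)\le\gamma_n+\frac d2\log n+c$.

For the other direction, let $\gamma=\gamma_n-c$. Since $\sigma^2>0$ implies $I>0$, both hypotheses of Lemma 5 hold for large $n$. Lemma 5 and (11) give $\epsilon^{\rm real}_{\pi_\gamma}\le\epsilon$. Hence $\log M^{\rm real}(n,\epsilon)\ge\gamma_n+\frac d2\log n-c-1$.

Finally, $M^{\rm real}\le M^{\rm sim}$, and $\pi_\gamma$ has $m+1=O(\log n)$ stages. ∎

### C. Necessity of Interaction

**Theorem 4.** Let $\sigma^2>0$, fix $\epsilon\in(0,1)$, and suppose that $\imath(X,Y)$ is independent of $X$. If only Alice sends messages and $\epsilon_\pi^{\rm sim}\le\epsilon$, then
$$\log M\le\gamma_n+\tfrac12\log n+O(1).$$

*Proof.* By (11), for large $n$ we can choose $\gamma=\gamma_n+O(1)$ such that $h:=\Pr\{\imath_n\ge\gamma\}$ satisfies
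$$(1-\epsilon)/2\le h\le1-\epsilon-n^{-1/2}.$$
Fix $Q$ with $\omega(\pi,Q)\ge1-\epsilon$. Call $(k,t)$ *heavy* if $\Pr\{K_A=k,T=t\}>Q(t)/(hM)$, and *light* otherwise. Let $\nu$ be the probability that $(K_A,T)$ is heavy.

Heavy pairs contribute at most $\sum_{\rm heavy}Q(t)/M\le h\nu$ to (3).

Light pairs contribute at most the probability that $(K_A,T)$ is light and $K_A=K_B$. The pair $(K_A,T)$ depends only on $X^n$ and Alice's coins, so it is independent of $\imath_n$. The part of this probability with $\imath_n\ge\gamma$ is therefore at most $h(1-\nu)$. On the remaining part $P^n\le2^\gamma P_X^nP_Y^n$, so it is at most
$$2^\gamma\sum_{(k,t)\text{ light}}\Pr\{K_A=k,T=t\}\sum_yP_Y^n(y)\,b_{k,t}(y)\le\frac{2^\gamma}{hM}.$$
Here we used $\sum_kb_{k,t}(y)=1$, which holds because Bob is silent.

Altogether $1-\epsilon\le h+2^\gamma/(hM)$, and so $M\le2^\gamma\sqrt n/h$. ∎

For the doubly symmetric binary source, $\imath(X,Y)$ is a function of $X\oplus Y$. It is independent of $X$ and also of $Y$, so Theorem 4 applies in either direction. Since $d=2$, interaction gains at least $\frac12\log n-O(1)$ key bits for this source.

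## V. Conclusion

For two-party key agreement from a finite source without eavesdropper side information, the bound (1) must be replaced by a square-root law, and we found its exact leading constant. The same inequality determines one minus the optimal advantage within a factor of four. For i.i.d. sources with $\sigma^2>0$ and a fixed advantage, it determines the key length up to $O(1)$ bits.

Two questions are not settled here. The first is the third-order term when the eavesdropper has side information. The second is the third-order term when the sum of stand-alone errors in (4) is fixed. The upper bound of Theorem 3 applies to that criterion by the triangle inequality, but we have no matching protocol in general.

## Appendix A: Known Results

**(A1) Kakutani's theorem** [14]. A correspondence from a nonempty compact convex subset of $\mathbb R^N$ to itself, with nonempty convex values and a closed graph, has a fixed point.

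**(A2) Berry–Esseen theorem** [15]. Consider i.i.d. bounded variables with positive variance. The distribution function of the standardized sum of $n$ of them is uniformly within $O(n^{-1/2})$ of $\Phi$. In particular, the unstandardized sum lies in any given interval of length at most $3$ with probability $O(n^{-1/2})$.

**(A3) Method of types** [16]. There are polynomially many joint types of length $n$. In the notation of Corollary 1, uniformly in $V$, we have $\log p=-nD(V\|P)+O(\log n)$ and $\log\kappa=nI_V+O(\log n)$.

**(A4) Variational formula** [9, Theorem 1, item 10]. For $\alpha>1$,
$$J_\alpha=\max_V\Big[I_V-\frac\alpha{\alpha-1}D(V\|P)\Big].$$

## Appendix B: Technical Proposition

**Proposition 1.** If $\sigma^2>0$, the estimates (5) hold uniformly over intervals of length at most $3$.

*Proof.* The first estimate is (A2). If $d_A=0$, the second follows from $\Pr\{S|X^n\}^2\le\Pr\{S|X^n\}$.

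If $d_A=1$, there is a letter $a$ with $P_X(a)>0$ such that $\imath(a,Y)$ has positive variance given $X=a$. Suppose that $a$ occurs at least $nP_X(a)/2$ times in $x$. Condition on $X^n=x$ and on the $Y_i$ at all positions with $x_i\ne a$. Applying (A2) to the remaining positions gives $\Pr\{S|X^n=x\}\le Cn^{-1/2}$. By Chebyshev's inequality, the other sequences $x$ have total probability at most $C/n$. Hence $\mathbb E[\Pr\{S|X^n\}^2]\le C/n$.

The third estimate is symmetric. ∎
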